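# A SHORT PROOF OF THE IDENTIFICATION THEOREM FOR ZERO VARIABLES IN AN INTERIOR-POINT FRAMEWORK

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei, Fischer and Kanzow showed that growth functions identify the zero variables of a column sufficient linear complementarity problem near its solution set. Their result concerns a bounded region that contains a solution, on which the variables positive at some solution stay away from zero and the infeasibility is controlled by the complementarity products. We give a short, self-contained proof under the same conditions on the region. One computation yields the identification theorem together with its convergence rates. One compactness argument shows that the natural residual is a growth function, without the error bounds of Hoffman, Robinson, or Luo and Tseng.

**Key Words:** Linear complementarity problem, identification of zero variables, growth function, indicator function, error bound, interior-point method.

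## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0 .$$

The last three conditions are equivalent to $\min\{x,y\}=0$, the minimum being taken componentwise. The solution set $\mathcal S$ is closed, and we suppose that it is not empty. The sets to be identified are

$$\begin{aligned}
\mathcal B&:=\{i\mid x_i^*>0\text{ for some }(x^*,y^*)\in\mathcal S\},\\
\mathcal N&:=\{i\mid y_i^*>0\text{ for some }(x^*,y^*)\in\mathcal S\},\\
\mathcal J&:=\{1,\dots,n\}\setminus(\mathcal B\cup\mathcal N).
\end{aligned}$$

We need only the following facts about them.

**Proposition 1.1** *(i) Every solution has $x_i^*=0$ for $i\notin\mathcal B$ and $y_i^*=0$ for $i\notin\mathcal N$.*

*(ii) If some solution has $x^*_{\mathcal B}>0$ and $y^*_{\mathcal N}>0$, then $\mathcal B\cap\mathcal N=\emptyset$.*

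**Proof.** Part (i) restates the definitions, and (ii) follows from $x_i^*y_i^*=0$. $\square$

The problem of recovering $\mathcal B$, $\mathcal N$ and $\mathcal J$ from an approximate solution has a long history in interior-point methods; see the survey [3], and [9, 13] for degenerate LCPs, that is, those with $\mathcal J\ne\emptyset$. Facchinei, Fischer and Kanzow [5] gave a test that is not tied to a particular algorithm. It compares each variable with a power of a *growth function*, a function of the same order as the distance to $\mathcal S$. This idea goes back to their work [4] on isolated solutions of nonlinear programs.

Their result has two parts. Theorem 2.5 of [5] says that every growth function gives the correct index sets at all points of a certain region $\mathcal Z$ that are close enough to $\mathcal S$. Its proof passes through the convexity of $\mathcal S$, a description of its relative interior taken from [3], and four limit relations. Proposition 3.3 of [5] makes the test computable by showing that $\|\min\{x,y\}\|$ is a growth function on $\mathcal Z$. This is the deeper part, and it is deduced, through two lemmas, from the error bound of Luo and Tseng [11]. That bound can also be obtained from Robinson's theorem [15], or by the more direct arguments in [14, Theorem 5.2] and [2, Theorems 4 and 5]. These arguments split the problem into finitely many polyhedral pieces and apply an estimate of Hoffman's type [8] to each piece.

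In this paper we prove both parts from the definitions, under Conditions (C1)–(C3) of [5], which are recalled below. The first part reduces to two inequalities, which also give the convergence rates. For the second part we show that the polyhedral theory is unnecessary on $\mathcal Z$. If the residual were much smaller than the distance to $\mathcal S$, we could move from a nearest solution along a limiting error direction and reach a solution that is nearer still. The only sign constraints that could obstruct this move are $x_{\mathcal B}\ge0$ and $y_{\mathcal N}\ge0$, and on $\mathcal Z$ they hold with a fixed margin. The only tool needed is the Bolzano–Weierstrass theorem.

Passing to a limit of normalized vectors is a standard device. It is familiar from error bounds for $R_0$-matrices [12], and from the characterization of error bounds at nonisolated solutions by noncriticality [6, 10], which is the closest method known to us. Our contribution is the observation that on $\mathcal Z$ the limiting direction produces an exact solution, so that no regularity condition is left to verify.

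Section 2 proves the identification theorem, Section 3 constructs growth functions, and Section 4 reads off the convergence rates. Section 5 concludes. Statement numbers in [5] refer to the version of May 19, 1998.

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(z|\mathcal S)$ for the Euclidean distance from $z$ to $\mathcal S$. We also put $X:=\operatorname{diag}(x_1,\dots,x_n)$ and $r(z):=y-Mx-q$. As in [5], $\mathcal Z$ is the set of all $z=(x,y)\in\mathbb R^{2n}$ satisfying

**(C1)** $\;x_{\mathcal B}\ge\delta,\quad y_{\mathcal N}\ge\delta$,

**(C2)** $\;\|z\|\le C$,

**(C3)** $\;\|r(z)\|\le\eta\|Xy\|$.

Also as in [5], the constants $\delta>0$, $C>0$ and $\eta\ge0$ are assumed throughout to be such that

$$\mathcal Z\cap\mathcal S\neq\emptyset. \tag{1}$$

For $\varepsilon>0$, let $\mathcal Z_\varepsilon:=\{z\in\mathcal Z\mid\operatorname{dist}(z|\mathcal S)\le\varepsilon\}$. By (1), (C1) and Proposition 1.1 (ii), the sets $\mathcal B$, $\mathcal N$ and $\mathcal J$ partition $\{1,\dots,n\}$.

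In [5] the matrix $M$ is also assumed to be column sufficient. Then $\mathcal S$ is convex [1, Theorem 3.5.8], so a suitable average of finitely many solutions has $x_{\mathcal B}>0$ and $y_{\mathcal N}>0$, and constants satisfying (1) exist. Our proofs use (1) and make no further assumption on $M$.

## 2 Identification Results

We first recall the test of [5].

**Definition 2.1** *A function $\rho:\mathbb R^{2n}\to[0,\infty)$ is a* growth function *on $\mathcal Z$, with constant $c\ge1$, if*

$$c^{-1}\operatorname{dist}(z|\mathcal S)\le\rho(z)\le c\operatorname{dist}(z|\mathcal S)\qquad\forall z\in\mathcal Z. \tag{2}$$

**Definition 2.2** *The* indicator function *associated with a growth function $\rho$ and an exponent $\alpha\in(0,1)$ is*

$$S(\xi,z;\alpha):=\frac{\xi}{\xi-\rho(z)^\alpha}\quad\text{if }\xi\ne\rho(z)^\alpha,\qquad S(\xi,z;\alpha):=0\quad\text{otherwise}.$$

For a tolerance $\theta\in(0,1/2)$, the estimated index sets are

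$$\begin{aligned}
\mathcal B(z;\alpha)&:=\{i\mid S(x_i,z;\alpha)\ge1-\theta\},\\
\mathcal N(z;\alpha)&:=\{i\mid S(y_i,z;\alpha)\ge1-\theta\},\\
\mathcal J(z;\alpha)&:=\{i\mid \max\{S(x_i,z;\alpha),S(y_i,z;\alpha)\}\le\theta\}.
\end{aligned}$$

The next result is Theorem 2.5 of [5], with an admissible $\varepsilon$ given in terms of $c$, $\delta$, $\alpha$ and $\theta$.

**Theorem 2.3** *Let $\rho$ be a growth function on $\mathcal Z$ with constant $c$, and let $\alpha\in(0,1)$ and $\theta\in(0,1/2)$. Choose $\varepsilon>0$ so small that*

$$(c\varepsilon)^\alpha\le\delta/2,\qquad c^\alpha\varepsilon^{1-\alpha}\le\theta/2. \tag{3}$$

*Then, for all $z\in\mathcal Z_\varepsilon$,*

$$\mathcal B(z;\alpha)=\mathcal B,\qquad\mathcal N(z;\alpha)=\mathcal N,\qquad\mathcal J(z;\alpha)=\mathcal J .$$

**Proof.** Put $d:=\operatorname{dist}(z|\mathcal S)$ and $t:=\rho(z)^\alpha$. By (2) and (3),

$$t\le(cd)^\alpha\le\delta/2,\qquad d\le c^\alpha d^{1-\alpha}\,t\le t/2 .$$

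Let $\xi$ be a component of $x_{\mathcal B}$ or $y_{\mathcal N}$. Then $\xi-t\ge\delta/2$ by (C1), so

$$0\le S(\xi,z;\alpha)-1=\frac{t}{\xi-t}\le\frac2\delta\,(cd)^\alpha. \tag{4}$$

Let $\xi$ be any other component of $z$. This component vanishes at every solution, so $|\xi|\le d\le t/2$. If $t=0$, then $\xi=0$ and the indicator is $0$. If $t>0$, its absolute value is at most $2d/t$. In both cases,

$$|S(\xi,z;\alpha)|\le2c^\alpha d^{1-\alpha}\le\theta. \tag{5}$$

Thus the indicator is at least $1$ on the components of $x_{\mathcal B}$ and $y_{\mathcal N}$, and at most $\theta<1-\theta$ on all the others. The three equalities follow. $\square$

**Remark 2.4** The more restrictive estimates of [5, Remark 2.6] also require $S(y_i,z;\alpha)\le\theta$ for membership in the estimate of $\mathcal B$, and $S(x_i,z;\alpha)\le\theta$ for membership in that of $\mathcal N$. By (5) and $\mathcal B\cap\mathcal N=\emptyset$, they are exact on the same set $\mathcal Z_\varepsilon$.

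## 3 Growth Functions

To apply Theorem 2.3 one needs a growth function that can be evaluated without knowing $\mathcal S$. Let

$$\rho_1(z):=\|\min\{x,y\}\|.$$

Since $|x_iy_i|=|\max\{x_i,y_i\}|\,|\min\{x_i,y_i\}|$, Conditions (C2) and (C3) give

$$\|Xy\|\le C\rho_1(z),\qquad\|r(z)\|\le\eta C\rho_1(z)\qquad\forall z\in\mathcal Z. \tag{6}$$

**Proposition 3.1** *The function $\rho_1$ is a growth function on $\mathcal Z$.*

**Proof.** Every solution $(x^*,y^*)$ satisfies $\min\{x_i^*,y_i^*\}=0$, and hence

$$|\min\{x_i,y_i\}|\le\max\{|x_i-x_i^*|,|y_i-y_i^*|\}.$$

This gives $\rho_1(z)\le\operatorname{dist}(z|\mathcal S)$.

Suppose that the left inequality in (2) fails for every $c$. Then there are points $z^k\in\mathcal Z$ with $d_k:=\operatorname{dist}(z^k|\mathcal S)>0$ and $\rho_1(z^k)/d_k\to0$. By (1) and (C2) we have $d_k\le2C$, so $\rho_1(z^k)\to0$ as well. Take a solution $p^k$ nearest to $z^k$ and write

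$$z^k=p^k+d_kw^k,\qquad w^k=(u^k,v^k),\qquad\|w^k\|=1 .$$

After passing to a subsequence, $w^k$ converges to some $w=(u,v)$.

For large $k$ we have $\rho_1(z^k)<\delta$. By (C1), the minimum of $x_i^k$ and $y_i^k$ is then $y_i^k$ for $i\in\mathcal B$ and $x_i^k$ for $i\in\mathcal N$. Proposition 1.1 (i), applied to $p^k$, therefore gives

$$\frac{\min\{x_i^k,y_i^k\}}{d_k}=\begin{cases}v_i^k&\text{if } i\in\mathcal B,\\ u_i^k&\text{if } i\in\mathcal N,\\ \min\{u_i^k,v_i^k\}&\text{if } i\in\mathcal J.\end{cases}$$

Also, $r(z^k)/d_k=v^k-Mu^k$. All these quotients tend to zero, the last one by (6). Hence

$$v=Mu,\qquad v_{\mathcal B}=0,\qquad u_{\mathcal N}=0,\qquad\min\{u_{\mathcal J},v_{\mathcal J}\}=0. \tag{7}$$

Now consider $\hat z^k=(\hat x^k,\hat y^k):=p^k+d_kw$. By (7) and Proposition 1.1 (i),

$$\hat y^k=M\hat x^k+q,\qquad\hat y^k_{\mathcal B}=0,\qquad\hat x^k_{\mathcal N}=0,\qquad\min\{\hat x^k_{\mathcal J},\hat y^k_{\mathcal J}\}=0 .$$

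Since $w^k\to w$ and $d_k\le2C$, for large $k$ we have

$$\|\hat z^k-z^k\|=d_k\|w-w^k\|<\min\{\delta,d_k\}.$$

Condition (C1) for $z^k$ now yields $\hat x^k_{\mathcal B}>0$ and $\hat y^k_{\mathcal N}>0$. So $\hat z^k$ is a solution whose distance from $z^k$ is less than $d_k$, a contradiction. $\square$

The other two growth functions of [5] follow by comparison with $\rho_1$. For $\rho_2$ the comparison is known from Tseng [16]; we include a short proof with cruder constants.

**Corollary 3.2** *The functions*

$$\rho_2(z):=\Big\|\Big(\sqrt{x_i^2+y_i^2}-x_i-y_i\Big)_{i=1}^n\Big\|,\qquad\rho_3(z):=\|\min\{x,y\}\|+\|Xy\|$$

*are growth functions on $\mathcal Z$.*

**Proof.** By (6), $\rho_1\le\rho_3\le(1+C)\rho_1$ on $\mathcal Z$.

For real $a$ and $b$, put $m:=|\min\{a,b\}|$, $\ell:=\max\{|a|,|b|\}$ and $s:=\sqrt{a^2+b^2}$. Note that $\ell\le s+|a+b|\le4\ell$. If $a+b\le0$, then $m=\ell$ and $s-a-b=s+|a+b|$. If $a+b>0$, then

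$$|s-a-b|=\frac{2|ab|}{s+a+b}=\frac{2\ell m}{s+|a+b|}.$$

In both cases $m/2\le|s-a-b|\le4m$. Hence $\rho_1/2\le\rho_2\le4\rho_1$, and Proposition 3.1 completes the proof. $\square$

## 4 Rates of Convergence and Complementarity Gap

Inequalities (4) and (5) already contain the limits of [5, Proposition 2.4] and the rates of [5, Theorem 4.2].

**Theorem 4.1** *Let $\rho$ be a growth function on $\mathcal Z$ and let $\alpha\in(0,1)$. For $z\in\mathcal Z$ with $d:=\operatorname{dist}(z|\mathcal S)\to0$,*

$$\begin{aligned}
|S(x_i,z;\alpha)-1|&=O(d^\alpha)\quad\forall i\in\mathcal B,&\qquad|S(x_i,z;\alpha)|&=O(d^{1-\alpha})\quad\forall i\notin\mathcal B,\\
|S(y_i,z;\alpha)-1|&=O(d^\alpha)\quad\forall i\in\mathcal N,&\qquad|S(y_i,z;\alpha)|&=O(d^{1-\alpha})\quad\forall i\notin\mathcal N.
\end{aligned}$$

**Proof.** Fix any $\theta\in(0,1/2)$ and any $\varepsilon$ satisfying (3). Then (4) and (5) hold as soon as $d\le\varepsilon$. $\square$

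Interior-point methods usually measure progress by $\mu:=x^Ty/n$. The corresponding statements, Proposition 5.1 and Theorem 5.2 of [5], concern the set $\mathcal Z^+:=\{z\in\mathcal Z\mid z\ge0\}$.

**Corollary 4.2** *On $\mathcal Z^+$ we have $\operatorname{dist}(z|\mathcal S)=O(\sqrt\mu)$, and $\operatorname{dist}(z|\mathcal S)=O(\mu)$ if $\mathcal J=\emptyset$. Consequently, for $z\in\mathcal Z^+$ and $\mu\to0$, the estimates of Theorem 4.1 hold with $d$ replaced by $\sqrt\mu$, and with $d$ replaced by $\mu$ if $\mathcal J=\emptyset$.*

**Proof.** For $z\ge0$ we have $(\min\{x_i,y_i\})^2\le x_iy_i$, so $\rho_1(z)\le\sqrt{n\mu}$. If $\mathcal J=\emptyset$, then (C1) gives $\max\{x_i,y_i\}\ge\delta$ for every $i$. In that case $\min\{x_i,y_i\}\le x_iy_i/\delta$, so $\rho_1(z)\le n\mu/\delta$. Now apply Proposition 3.1 and Theorem 4.1. $\square$

## 5 Summary and Conclusions

Under (C1)–(C3) and (1), the identification theorem of [5] and its convergence rates follow from the two estimates (4) and (5). The growth functions that make the test computable come from a single convergent subsequence. No polyhedral decomposition, Hoffman bound or convexity argument enters these proofs.

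The proof of Proposition 3.1 has two limitations. It depends on the margin in (C1), so it does not reprove the general error bounds of [11, 15], which hold near every solution. Also, like the proof in [5], it gives no numerical value for the growth constant of $\rho_1$. The radius in (3) is therefore explicit only in terms of that constant and $\delta$.
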